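# The Price of Isolation in Content-Centric Multicast Queues with Heterogeneous Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a base station merges requests for the same file, users with poor channels hold up users with good ones. The usual remedy, one queue per channel class, divides the airtime among the classes. We determine what it really costs to decouple them. We consider a MISO Rayleigh downlink without channel knowledge at the transmitter, with large files, no caches, Poisson requests that follow a common popularity law, and $G$ classes of capacities $c_1>\dots>c_G$. The classes are *isolated* if each has, within a constant factor, the least mean delay that any code could give it if the worse classes were absent and the load of the better classes came from users of its own kind. We prove that the factor by which bandwidth and power must grow to isolate the classes under all traffic is exactly
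$$\kappa=\max_j\frac{c_j+c_{j+1}+\dots+c_G}{c_j}.$$
This is below 2 for any number of classes an octave apart in capacity, whereas the factor is exactly $G$ for schemes that send one file at a time. A new queue, which codes across files, uses the factor $(1+\varepsilon)\kappa$ and loses $O(\varepsilon^{-3})$ in delay, uniformly in $G$, the traffic and the library. Below $\kappa$, there is Zipf traffic on which every code loses a power of the library size. We also treat class-dependent popularity, with a queue-length guarantee that depends on $G$, and full channel knowledge on constant-norm channels, at a further bandwidth factor equal to the number of antennas.

**Keywords:** MISO, Multicast Queue, Fairness, Queueing Delay, Coding Across Files, Resource Augmentation.

## I. Introduction

A content-centric downlink gains capacity by answering many requests with one transmission. That transmission has to suit the weakest of its receivers, so merging also ties the delay of good users to that of bad users.

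Raghu, Panju and Sharma [1] studied this effect for the Simple Multicast Queue (SMQ) of [2], combined with SDMA, NOMA, OMA and rate-splitting (RS) beamforming. In one of their simulations, weakening half of the users by 15 dB raises everyone's mean delay from 7 to 145 seconds. Their Dual SMQ (DSMQ) keeps good and bad users in separate queues and alternates between them. They point out that the design extends to $G$ classes, but that each further queue gives up multicast opportunities. They leave the resulting tradeoff between fairness and performance open.

In a unicast queue there is no such tradeoff: preemptive priority shields good users completely and wastes no capacity. A multicast queue is different. It is stable at every load, so each class can usefully occupy all of the airtime. It may therefore seem that shielding $G$ classes needs $G$ times the resources. We show that this is true when files are sent one at a time, and false in general.

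Earlier work on multicast to unequal receivers addresses other objectives. Rates and their scaling laws for fixed groups are studied in [3], [4], and throughput–delay tradeoffs for statistically identical users in [5]. For homogeneous users, the square-root rule for broadcast cycles is due to Ammar and Wong [6], and hybrids of broadcast and on-demand service are studied in [7]. Scheduling with resource augmentation [8] has recently been developed for broad classes of rate regions [9], [10]. There the region is given, and the objective is one sum of delays. We know of no earlier result that determines the resources needed to bring all classes near their own optima at once.

Our scheme builds on three ideas from coding. Rateless broadcasting lets each receiver decode one message at its own pace [11]. Receivers with side information can decode from a shared codeword [12]. Closest to our work is the joint cache–channel coding of Timo and Wigger [13], which piggybacks data for a strong receiver on a weak receiver's signal when the weak receiver has that data cached.

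Our users have no caches. We observe that a weak user, who has to wait a long time anyway, can use the wait to learn the popular files. Most transmissions to stronger users then carry nothing that is new to it, and it can share them. A strong user decodes the weak users' data as well, which costs little because that data flows slowly. The conflicts that remain form an interval graph and can be scheduled without loss.

The contributions are as follows. The first three assume a common popularity law and no channel knowledge at the transmitter.

- We construct the Nested Multicast Queue (NMQ). With bandwidth $(1+\varepsilon)\kappa$ it isolates all classes, with a delay factor $O(\varepsilon^{-3})$ (Theorem 1).
- We prove that no code isolates the classes under all traffic with bandwidth below $\kappa$. Schemes that send one file at a time need $G$, however their queues are organised. Superposition schemes need nearly $G$ at low SNR (Theorem 2).
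- If the capacities are an octave apart and worse classes request at least as often as better ones, bandwidth $4(1+\varepsilon)$ gives every class, within a constant factor, the delay it would have with a base station to itself (Corollary 1). Corollary 2 covers arbitrary capacities.
- The threshold $\kappa$ persists for arbitrary request rates per class and file, with a queue-length guarantee whose constant depends on $G$ (Theorem 3). With full channel knowledge on constant-norm channels, $(1+\varepsilon)L\kappa$ suffices for $L$ antennas (Theorem 4).

Section II sets up the model. Sections III and IV describe the code and the queue, and Section V bounds the delay of the queue. Section VI derives lower bounds that hold for all codes. Section VII proves the theorems, and Section VIII concludes.

*Notation: $[n]=\{1,\dots,n\}$, $[0]=\emptyset$, and logarithms are natural unless a base is shown.*

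## II. System Model

A base station (BS) with $L$ antennas holds $N$ independent files $W=(W_1,\dots,W_N)$, each uniform on $\lceil e^F\rceil$ values. A user of class $j\in[G]$ receives
$$y=\sqrt{g_j}\,\mathbf h^H\mathbf x+z,\qquad g_1>\dots>g_G>0 .$$
Here $\mathbf h\sim\mathcal{CN}(0,\mathbf I_L)$ and $z\sim\mathcal{CN}(0,1)$ are independent across symbols and users. Each user knows its own $\mathbf h$. The BS has no channel feedback, except in Theorem 4. Every symbol satisfies $E\|\mathbf x\|^2\le P$. The capacity of class $j$ is
$$c_j=E\log(1+g_jP\|\mathbf h\|^2/L),$$
and the input $\mathcal{CN}(0,(P/L)\mathbf I_L)$ attains it for every class [14]. A worse class is a stochastically degraded version of a better one.

A downlink of *bandwidth* $b$ carries $bF$ symbols per unit time, so its total power also scales with $b$. At unit bandwidth, class $j$ needs time $1/c_j$ to receive a file. Multiplying $b$ by $A$ is equivalent to dividing all request rates by $A$ and running the clock $A$ times faster.

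Class $j$ requests file $i$ according to an independent Poisson process of rate $\lambda_jp_i$, where $p_1\ge\dots\ge p_N>0$ and $\sum_ip_i=1$. Its *load* and *cumulative load* are
$$\rho_j=\lambda_j/c_j,\qquad \rho_j^+=\rho_1+\dots+\rho_j .$$

**Schemes.** Let $\omega$ be the request history together with any randomization used in scheduling. Control information is free, so $\omega$ is public. A *scheme* assigns a sojourn time to each request as a function of $\omega$. For each $F$ it also specifies an encoder, which is a function of $\omega$, the files and common randomness $\Theta$, and which meets the power constraint for every $\omega$.

A request is decoded from $\omega$, $\Theta$ and what its user receives *during its sojourn*. For almost every $\omega$, the error probability of each request must vanish as $F\to\infty$. Schemes may depend on future requests, although ours will not. The mean sojourn time of class $j$ is
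$$D_j=\limsup_{T\to\infty}\frac1{\lambda_jT}\,E\Big[\text{total sojourn time of class-}j\text{ requests arriving in }[0,T]\Big].$$

**Isolation.** Let $D_j^\circ(\rho)$ be the infimum of the mean sojourn time over all schemes of unit bandwidth, when only class-$j$ users are present and their load is $\rho$. It is nondecreasing in $\rho$, since a scheme can add dummy requests.

Bandwidth $b$ is *isolating* if there is a constant $C$ such that, for all $N$, $p$ and $\lambda$, some scheme of bandwidth $b$ achieves
$$D_j\le C\,D_j^\circ(\rho_j^+)\qquad\text{for all } j\in[G].$$
As in a priority queue, a class feels the load of the better classes and nothing of the worse ones. The *price of isolation* is the infimum of the isolating bandwidths.

**Separable schemes.** A scheme is *separable with costs* $s_1,\dots,s_G$ if it divides a resource, supplied at rate $b$, among the files, and a class-$j$ request for file $i$ completes only after file $i$ has received $s_j$ units during its sojourn. There are two main examples.

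- *Time-sharing.* The airtime is divided among the files according to $\omega$, and each file is sent with any code, possibly rateless. Here $s_j=1/c_j$. This covers any splitting of users into queues that are served one file at a time.
- *Superposition.* Streams are superposed, and each is decoded in full from the transmission that carries it, as in NOMA and RS. The rate of a stream is at most its received power, because $\log(1+x)\le x$. Charging its energy to the files in proportion to their shares of its payload gives $s_j=1/(g_jP)$.

## III. Nested Coding Scheme

Divide the time–frequency plane into cells. A cell of area $a$ (duration times bandwidth) holds $aF+O(1)$ symbols. In each cell, every class $l$ is assigned a set $U_l$ of files, possibly empty.

The *label* $u_l$ of class $l$ is the image of $(W_i)_{i\in U_l}$ under a uniformly random function into a set of size $\lceil e^{aFc_l/\kappa}\rceil$. The BS sends the codeword with index $(u_1,\dots,u_G)$ from a codebook with i.i.d. $\mathcal{CN}(0,(P/L)\mathbf I_L)$ symbols. All random functions and codebooks are independent and belong to $\Theta$.

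**Proposition 1.** *A user of capacity at least $c_j$ knows the files in a set $\mathcal K$ and wants a file $i\in\mathcal S$, where $\mathcal S\cap\mathcal K=\emptyset$. It listens to finitely many cells, in each of which*
$$i\in U_j,\qquad U_1\cup\dots\cup U_j\subseteq\mathcal K\cup\mathcal S .$$
*If their total area exceeds $\kappa|\mathcal S|/c_j$, it recovers $W_i$ with error probability tending to zero as $F\to\infty$.*

*Proof.* Fix $\zeta>0$. A hypothesis for the files in $\mathcal S$ determines $u_1,\dots,u_j$ in every cell. Say that it *passes* a cell of area $a$ if, for some $u_{j+1},\dots,u_G$, the resulting codeword has information density at least $aF(c_j-\zeta)$ with the user's observation. By the law of large numbers, the true hypothesis passes all cells with probability tending to one.

Consider a hypothesis whose value of $W_i$ is wrong. In a given cell, its label $u_j$ equals the true one with probability at most $e^{-aFc_j/\kappa}$. Otherwise, every codeword it tests is independent of the observation, and reaches the threshold with probability at most $e^{-aF(c_j-\zeta)}$. The definition of $\kappa$ gives
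$$c_j-\sum_{l>j}c_l/\kappa\ge c_j/\kappa .$$
The hypothesis therefore passes the cell with probability at most
$$e^{-aFc_j/\kappa}+2^Ge^{aF\sum_{l>j}c_l/\kappa}\,e^{-aF(c_j-\zeta)}\le(1+2^G)\,e^{-aF(c_j/\kappa-\zeta)}.$$
Given the files, these events are independent across cells. There are at most $\lceil e^F\rceil^{|\mathcal S|}$ hypotheses, so the union bound tends to zero when $\zeta$ is small. ∎

Thus all classes can use a cell at once, each at a fraction $1/\kappa$ of its capacity. The only condition is that each class knows, or can afford to decode, the files assigned to the better classes.

## IV. Nested Multicast Queue (NMQ)

Fix $\eta\in(0,1/20]$, and put
$$\theta=\frac{1+\eta}{(1-\eta)^2},\qquad \kappa'=(1+\eta)\kappa .$$
For $0\le n\le N$ and $\rho>0$, define
$$t(n)=\sum_{i>n}p_i,\qquad Z(n)=\sum_{i\le n}\sqrt{p_i},\qquad n(\rho)=\min\{n:\rho\,t(n)\le\theta\},$$
$$\Psi(\rho)=Z(n(\rho))^2+n(\rho)/\rho .$$

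For each *level* $m\ge0$, let $n_m=n((1+\eta)^m)$. Class $j$ has level and head size
$$m_j=\max\{0,\lfloor\log_{1+\eta}\rho_j^+\rfloor\},\qquad \nu_j=n_{m_j}.$$
The sequences $n_m$, $m_j$ and $\nu_j$ are nondecreasing, and $n_0=0$. Moreover,
$$\nu_j\le n(\rho_j^+),\qquad \rho_j^+<(1+\eta)^{m_j+1},\qquad t(n_m)\le\theta(1+\eta)^{-m}.\tag{1}$$
A class-$j$ request for file $i$ is a *head request* if $i\le\nu_j$, and a *tail request* otherwise. NMQ uses three bands.

### A. Head Band

This band has width $\eta\kappa'$. Index its frequencies by $v\in[0,1)$. If $\nu_j=0$, put $U_j=\emptyset$. Otherwise, let $k_j(v)$ be the index $k$ with
$$Z(k-1)\le vZ(\nu_j)<Z(k),$$
and put $U_j=[\min(2k_j(v),N)]$. Since $Z(\nu_j)$ is nondecreasing in $j$, we have $U_1\subseteq\dots\subseteq U_G$ at every frequency.

A class-$j$ head request for file $i$ listens to the frequencies where $\lceil i/2\rceil\le k_j(v)\le i$. It completes after time
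$$\frac{4Z(\nu_j)}{\eta c_j\sqrt{p_i}}.\tag{2}$$

### B. Side Band

This band has width $\eta\kappa'$, and $U_j=[\nu_j]$ throughout. A class-$j$ tail request listens to it for time
$$\frac{\nu_j}{\eta c_j}\tag{3}$$
in order to learn the files in $[\nu_j]$.

### C. Tail Band

This band has width $b_0=(1+2\eta)\theta\kappa'$. Regard each level $0\le m\le m_G$ as a link of capacity $b_0$. A class-$j$ tail request for file $i$ creates a job of size $\kappa'/c_j$ whose route is
$$\{m:\ m_j\le m\le m_G,\ n_m<i\}.$$
This route is an interval that starts at $m_j$.

The jobs are served by the store-and-forward allocation, for which we use the following result [15], [16] (see also [17, Sec. 4]). Suppose that jobs of type $r$ arrive as a Poisson process of rate $\mu_r$ and have fixed size $\sigma_r$. Suppose that every link load $\varrho_m=\sum_{r\ni m}\mu_r\sigma_r$ is below $b_0$. Then the allocation, which depends only on the numbers of jobs present, respects all link capacities and makes the system positive recurrent. The stationary mean sojourn time of type $r$ is
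$$\sigma_r\sum_{m\in r}\frac1{b_0-\varrho_m}.\tag{4}$$

At each instant, give every job a set of frequencies whose measure equals its service rate, so that jobs with intersecting routes get disjoint sets. This can be done greedily, in order of the first link of the route. Indeed, all earlier jobs that meet a given route contain its first link, so the capacity constraint of that link leaves enough room.

Jobs of class $j$ all use link $m_j$, so each frequency carries at most one of them. Let $U_j$ consist of the file of that job, and let it be empty if there is none. A tail request completes when its job has finished and the time (3) has elapsed.

### D. Cells and Total Bandwidth

Cut time at arrivals, at job and request completions, at the ends of the listening periods (3), and at multiples of $\delta=1/c_1$. Cut frequency wherever the assignment changes. The BS transmits the resulting cells with a lag $\delta$, so each cell is known before it starts. This makes NMQ causal and adds $\delta$ to every sojourn time.

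The total bandwidth is
$$\kappa'\big[(1+2\eta)\theta+2\eta\big]\le(1+9\eta)\kappa .\tag{5}$$
To see the inequality, divide by $\kappa$. The left side is then convex in $\eta$, equals 1 at $\eta=0$, and is below $1.45$ at $\eta=1/20$.

## V. Stationarity and Mean Sojourn Time of NMQ

**Proposition 2.** *For all request rates, the job system of NMQ is positive recurrent, every request is decodable at its completion time, and*
$$c_jD_j\le\frac{4\Psi(\rho_j^+)}{\eta}+\frac2{\eta^2}\qquad\text{for all } j.\tag{6}$$

*Proof.* *Head requests.* On the frequencies used by a class-$j$ request for file $i$, we have $i\in U_j\subseteq[2i]$. There are at least $i/2$ indices $k$ between $\lceil i/2\rceil$ and $i$, and each has $p_k\ge p_i$. These frequencies therefore form a fraction at least $i\sqrt{p_i}/(2Z(\nu_j))$ of the band. In the time (2), the request collects area at least $2i\kappa'/c_j$. Proposition 1 applies with $\mathcal K=\emptyset$ and $\mathcal S=[\min(2i,N)]$.

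*Tail requests.* In the time (3), the request collects area $\kappa'\nu_j/c_j$ on the side band. By Proposition 1 with $\mathcal S=[\nu_j]$, it recovers all the files in $[\nu_j]$.

Now consider a cell of its job that also carries a job of a class $l<j$, for a file $i'$. The two routes are disjoint, so the route of the second job does not contain $m_j$. Since $m_l\le m_j$, this means that $i'\le n_{m_j}=\nu_j$. The cells of the job have total area $\kappa'/c_j$. Hence Proposition 1 applies with $\mathcal K=[\nu_j]$ and $\mathcal S=\{i\}$.

*Stability.* Link $m$ carries the requests for files $i>n_m$ made by classes with $m_j\le m$. By (1),
$$\varrho_m=\kappa'\,t(n_m)\sum_{j:\,m_j\le m}\rho_j\le(1+\eta)\theta\kappa' .$$
So $b_0-\varrho_m\ge\eta\theta\kappa'$, and the job system is positive recurrent. It regenerates whenever it empties, so its long-run averages are given by (4).

*Mean sojourn time.* We average over the requested file. Head requests contribute $4Z(\nu_j)^2/(\eta c_j)$, by (2). By (1), the side band contributes at most
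$$\frac{t(\nu_j)\nu_j}{\eta c_j}\le\frac{\theta(1+\eta)\,n(\rho_j^+)}{\eta c_j\rho_j^+}\le\frac{4\,n(\rho_j^+)}{\eta c_j\rho_j^+}.$$
By (4), a job spends mean time at most $1/(\eta\theta c_j)$ per link of its route. The tail band therefore contributes at most
$$\frac1{\eta\theta c_j}\sum_{m\ge m_j}t(n_m)\le\frac{1+\eta}{\eta^2c_j}.$$
Adding the lag $\delta\le1/c_j$ gives (6). ∎

Since $\Psi\le2N$, the delay is bounded uniformly in the request rates. NMQ thus shares the unconditional stability of SMQ.

## VI. Lower Bounds on Mean Sojourn Time

### A. A Bound for Arbitrary Schemes

A *flow* $f$ consists of the requests of one class $j(f)$ for one file. Let $\mu_f$ be its rate.

Given a scheme with finite mean sojourn times, choose horizons $T\to\infty$ along which the expected average sojourn time of every flow converges, to $\tau_f$ say. By Fano's inequality, every sojourn of class $j$ lasts at least $1/(bc_j)$, so $\tau_f>0$. Put $q_f=\mu_f\tau_f$. Then
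$$\sum_{f:\,j(f)=j}q_f\le\lambda_jD_j .$$
In this section $\eta$ may be any number in $(0,1/2]$, with $\theta$, $n(\rho)$ and $\Psi$ defined as before. Let
$$r_f=\frac{(1-\eta)^2\mu_f}{1+2q_f/\eta}.$$
Note that $r_f\ge\mu_f/\theta$ whenever $q_f\le\eta^2/2$.

**Proposition 3.** *Consider a scheme of bandwidth $b$, and a set $\mathcal F$ of flows for distinct files.*

(a) *If $j(f)\ge k$ for all $f\in\mathcal F$, then $\sum_{f\in\mathcal F}r_f\le bc_k$.*

(b) *If the scheme is separable with costs $s_j$, then $\sum_{f\in\mathcal F}s_{j(f)}r_f\le b$.*

The telescoping in part (a) follows the converse for priority encoding transmission [18].

*Proof.* Let $\ell_f$ be the power of two in $[\tau_f/\eta,\,2\tau_f/\eta)$, and let $\ell=\max_f\ell_f$. Choose $V$ uniformly in $[0,\ell)$, independently of everything else. Put $T'=(\lfloor T/\ell\rfloor-1)\ell$.

For each $f$, partition $[V,V+T')$ into windows of length $\ell_f$. These partitions are nested. Let $X_f$ be the number of windows of length $\ell_f$ that contain the entire sojourn of some request of $f$.

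*Counting windows.* For a window $I$, let $K_I$ count the arrivals of $f$ in $I$, and let $K'_I$ count those among them that also complete in $I$. A sojourn of length $d$ crosses a window boundary with probability at most $d/\ell_f$. Hence
$$E\sum_IK'_I\ge(1-\eta-o(1))\,\mu_fT' .$$
Since $K_I$ is Poisson,
$$E\sum_IK_I^2=\mu_fT'(1+\mu_f\ell_f).$$
The Cauchy–Schwarz inequality gives $(E\sum_IK'_I)^2\le E X_f\cdot E\sum_IK_I^2$. Therefore
$$EX_f\ge(r_f-o(1))\,T'.\tag{7}$$

*Part (b).* In each of its $X_f$ windows, the file of flow $f$ receives at least $s_{j(f)}$ units. The files are distinct, so $\sum_fs_{j(f)}X_f\le bT'$. Now apply (7).

*Part (a).* Fix $\omega$ and $V$. Let $Y_I$ be what a class-$k$ receiver observes in window $I$, including its fading. For a set $S$ of files, define
$$\phi(\ell',S)=\sum_{I\text{ of length }\ell'}I(W;Y_I\mid W_S,\Theta).$$
Given $(W,\Theta)$, the observations in disjoint windows are independent. Thus $\phi(\ell',S)$ does not increase when windows are merged.

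Number the flows $1,2,\dots$ so that $\ell_1\le\ell_2\le\cdots$, and let $S_f$ be the set of files of the first $f$ flows. Suppose that a window $I$ contains a sojourn of flow $f$. That user's channel is degraded with respect to class $k$, so its file can be recovered from $(Y_I,\Theta)$. By Fano's inequality and the independence of the files, $Y_I$ carries at least $(1-o(1))F$ nats about this file, given $(W_{S_{f-1}},\Theta)$. The chain rule now yields
$$\phi(\ell_f,S_{f-1})\ge\phi(\ell_f,S_f)+(1-o(1))FX_f\ge\phi(\ell_{f+1},S_f)+(1-o(1))FX_f ,$$
where the last $\phi$ is read as zero for the final flow.

Sum over $f$ and use $\phi(\ell_1,\emptyset)\le c_k(bFT'+1)$. Letting $F\to\infty$ gives $\sum_fX_f\le bc_kT'$. Take expectations and apply (7). ∎

### B. A Single Class

**Proposition 4.** *For every class $j$ and every load $\rho$,*
$$c_jD_j^\circ(\rho)\ge\max\{1,\ \eta^2\Psi(\rho)/14\}.$$

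*Proof.* Take any scheme of unit bandwidth with finite mean sojourn time $\Delta/c_j$. We have already seen that $\Delta\ge1$. Index the flows by their files. Then $\sum_iq_i\le\rho\Delta$, and Proposition 3(a) gives
$$\sum_i\frac{\rho p_i}{1+2q_i/\eta}\le\frac1{(1-\eta)^2}\le4.\tag{8}$$
By (8), the files with $q_i\le\eta^2/2$ have total load at most $\theta$. There are at most $2\rho\Delta/\eta^2$ other files. Removing equally many of the most popular files instead leaves no more load. Hence
$$n:=n(\rho)\le2\rho\Delta/\eta^2 .$$
By the Cauchy–Schwarz inequality and (8),
$$Z(n)^2\le\sum_{i\le n}\frac{p_i}{1+2q_i/\eta}\cdot\sum_{i\le n}(1+2q_i/\eta)\le\frac4\rho\Big(n+\frac{2\rho\Delta}\eta\Big)\le\frac{12\Delta}{\eta^2}.$$
Thus $\Psi(\rho)\le14\Delta/\eta^2$. ∎

## VII. Main Results and Discussion

### A. The Price of Isolation

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\eta=\varepsilon/20$. For all gains, libraries, common popularity laws and request rates, NMQ uses bandwidth at most $(1+\varepsilon)\kappa$ and achieves*
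$$D_j\le57\,\eta^{-3}\,D_j^\circ(\rho_j^+)\qquad\text{for all } j\in[G].$$

*Proof.* The bandwidth is bounded by (5). Propositions 2 and 4 bound the delay ratio by $56\eta^{-3}+2\eta^{-2}\le57\eta^{-3}$. ∎

The converse needs only the Zipf law of exponent one, which is the law simulated in [1].

**Theorem 2.** *Fix the gains and a bandwidth $b$, and let $p_i\propto1/i$ for $i\in[N]$.*

(a) *If $b<\kappa$, there are request rates and a number $\xi>0$, both independent of $N$, with the following property. For all large $N$, every scheme of bandwidth $b$ has a class $j$ with*
$$D_j\ge N^\xi D_j^\circ(\rho_j^+).$$

(b) *The same holds for all separable schemes with costs $s_j$ if $b<\sum_js_jc_j$.*

*Proof.* Take an integer $M\ge5$ and put $\eta=1/M$. Choose the rates so that $\rho_j^+=M^j$. Then $\rho_j\ge(1-\eta)M^j$. Define
$$\alpha_j=1-(1-2\eta)M^{-j},\qquad \beta_j=1-(1-\eta)M^{-j},\qquad \xi=\eta M^{-G}/2 .$$
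In what follows, $N\to\infty$ with everything else fixed. For $0<x<x'\le1$, the files in $(N^x,N^{x'}]$ have total popularity $x'-x+o(1)$.

We first bound the benchmark. At load $M^j$, the files beyond $N^{\beta_j}$ have load $1-\eta+o(1)$. Serve their requests individually, in an M/D/1 queue on a band of width $1-\eta/2$. Broadcast the other files cyclically on the remaining band. This shows that
$$D_j^\circ(\rho_j^+)=O(N^{\beta_j}).$$

Suppose that, for infinitely many $N$, some scheme has $D_j<N^\xi D_j^\circ(\rho_j^+)$ for all $j$. Since $\beta_j+\xi<\alpha_j$, the numbers $q_f$ of class $j$ sum to $o(N^{\alpha_j})$.

Consider the disjoint blocks of files $B_j=(N^{\alpha_j},N^{\alpha_{j+1}}]$, $j\in[G]$. They satisfy
$$\rho_j\,p(B_j)\ge(1-\eta)^2(1-2\eta)-o(1)\ge1-4\eta-o(1).$$
Only $o(N^{\alpha_j})$ files of $B_j$ have a class-$j$ flow with $q_f>\eta^2/2$. Each of them has popularity at most $N^{-\alpha_j}$, so together they have popularity $o(1)$. Let $\mathcal F_j$ be the set of class-$j$ flows for the other files of $B_j$. Then
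$$\sum_{f\in\mathcal F_j}r_f\ge\frac{(1-4\eta-o(1))\,c_j}{\theta}.$$

Apply Proposition 3(a) to $\bigcup_{j\ge k}\mathcal F_j$, where $k$ attains the maximum in the definition of $\kappa$. This gives $b\ge(1-4\eta)\kappa/\theta$. For separable schemes, apply Proposition 3(b) to $\bigcup_j\mathcal F_j$, which gives $b\ge(1-4\eta)\sum_js_jc_j/\theta$. As $M\to\infty$, $(1-4\eta)/\theta\to1$. So each conclusion contradicts the corresponding hypothesis when $M$ is large. ∎

Theorems 1 and 2(a) show that **the price of isolation is exactly $\kappa$**.

For time-sharing, Theorem 2(b) gives the lower bound $G$, and this is also exact. Give each class its own band of width $1+\varepsilon$, and run NMQ there with that class alone. Omit the side band, and give head file $i$ by itself a fraction $\sqrt{p_i}/Z(\nu_j)$ of the head band. Every cell then carries one file, and the bound of Theorem 1 still holds.

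For superposition, the lower bound is $\sum_jc_j/(g_jP)$, which tends to $G$ as $g_1P\to0$. The gain from coding across files in the manner of Section III is therefore unbounded.

As an illustration, take the parameters of [1]: $L=16$, $P=10$, and two classes with gains 0 dB and $-15$ dB. Then $c_1\approx2.37$ and $c_2\approx0.27$, so $\kappa\approx1.12$, against 2 for time-sharing. These figures are thresholds over all traffic. They do not predict delays for a small library, where the constant in Theorem 1 matters.

### B. A Base Station for Every Class

Below, $\eta=\varepsilon/20$ again. The next result removes the cumulative load from the benchmark.

**Corollary 1.** *If $\rho_j^+\le A\rho_j$ for all $j$, then bandwidth $(1+\varepsilon)A\kappa$ achieves*
$$D_j\le57\,\eta^{-3}D_j^\circ(\rho_j)\qquad\text{for all } j .$$
*In particular, if $c_{j+1}\le c_j/2$ and $\lambda_{j+1}\ge\lambda_j$ for all $j$, then bandwidth $4(1+\varepsilon)$ suffices, whatever the number of classes.*

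*Proof.* Apply Theorem 1 to the rates $\lambda_j/A$, whose cumulative loads are at most $\rho_j$. Then rescale time and use the monotonicity of $D_j^\circ$. In the special case, both $\kappa$ and $\rho_j^+/\rho_j$ are at most $\sum_{k\ge0}2^{-k}=2$. ∎

If many classes have nearly equal capacities, $\kappa$ is large. It is then natural to ask for protection only from much worse users.

**Corollary 2.** *For arbitrary gains, bandwidth $4(1+\varepsilon)$ achieves*
$$D_j\le57\,\eta^{-3}D_j^\circ\Big(\sum_{l:\,c_l>c_j/2}\rho_l\Big)\qquad\text{for all } j .$$

*Proof.* Round each capacity down to a power of two, and merge the classes with equal rounded capacities. The rounded sequence has $\kappa\le2$, and Proposition 1 applies to it.

Run NMQ on the merged classes with the bandwidth doubled. This acts as a system in which the capacity of each class exceeds its true value $c_j$. The cumulative load $\rho'$ seen by class $j$ in that system is at most the sum in the statement. Hence (6) bounds $c_jD_j$ with $\rho'$ in place of $\rho_j^+$. Apply Proposition 4 to class $j$ at load $\rho'$, and then monotonicity. ∎

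### C. Class-Dependent Popularity

Now let class $j$ request file $i$ at an arbitrary rate $c_j\rho_{ji}$, with total rate $\lambda_j$. Put $R_{ji}=\sum_{l\le j}\rho_{li}$.

Let $Q_j^\circ$ be the least mean number of pending requests (total rate times mean sojourn time) at unit bandwidth, when only class-$j$ users are present and they request file $i$ at rate $c_jR_{ji}$.

**Theorem 3.** *For arbitrary request rates, a causal scheme of bandwidth $(1+\varepsilon)\kappa$ achieves*
$$\lambda_jD_j\le16\,G^2\eta^{-3}Q_j^\circ\qquad\text{for all } j .$$
*No bandwidth below $\kappa$ admits such a bound with a constant independent of the traffic and the library.*

*Proof.* Let $Q_j$ be the minimum of $\sum_iq_i$ over all $q\ge0$ with
$$\sum_i\frac{R_{ji}}{1+2q_i/\eta}\le(1-\eta)^{-2}.$$
It is nondecreasing in $j$, and $Q_j\le Q_j^\circ$ by Proposition 3(a). Let $A_j$ be the set of files with $q_i>\eta^2/2$ in a minimiser, and put $H_j=A_1\cup\dots\cup A_j$. As in Proposition 4,
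$$|H_j|\le\frac{2GQ_j}{\eta^2},\qquad \sum_{i\notin H_j}R_{ji}\le\theta,\qquad Z_j^2\le\frac{12GQ_j}{\eta^2},$$
where $Z_j=\sum_{i\in H_j}\sqrt{\rho_{ji}}$.

Use $H_j$ as the head of class $j$, and keep the three band widths. We bound the mean number of pending class-$j$ requests band by band.

- *Head band.* Give class $j$ its own fraction $1/G$ of the band. Give file $i\in H_j$ a share $\sqrt{\rho_{ji}}/Z_j$ of that fraction. A request for it takes time $GZ_j/(\eta c_j\sqrt{\rho_{ji}})$, so this band contributes $GZ_j^2/\eta\le12G^2Q_j/\eta^3$.
- *Side band.* Put $U_j=H_j$; these sets are nested. A tail request listens for time $|H_j|/(\eta c_j)$, which contributes at most $\theta|H_j|/\eta\le3GQ_j/\eta^3$.
- *Tail band.* Use one link per class, and give a class-$j$ job for file $i$ the route $\{l\ge j:i\notin H_l\}$. This is an interval starting at $j$, and every link load is at most $\theta\kappa'$. A better class that shares a cell with class $j$ has its file in $H_j$, so decoding works as in Proposition 2. By (4), the jobs and the lag contribute at most $(G/\eta+1)\sum_i\rho_{ji}$.

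Every sojourn in the benchmark lasts at least $1/c_j$, so $\sum_i\rho_{ji}\le Q_j^\circ$. Adding the three contributions proves the bound.

For the converse, use the traffic of Theorem 2. There $Q_j^\circ=c_j\rho_j^+D_j^\circ(\rho_j^+)$, and $\lambda_j\ge c_j\rho_j^+/2$. ∎

### D. Channel Knowledge at the Base Station

The beamformers of [1] use channel knowledge. To compare with them, replace Rayleigh fading by vectors with $\|\mathbf h\|^2=L$. Their directions are arbitrary, piecewise constant in time, and included in $\omega$, so that everyone knows them. Now $c_j=\log(1+g_jP)$, and $D_j^\circ$ is the optimum over all schemes that use this knowledge.

**Theorem 4.** *In this model, with a common popularity law, NMQ with bandwidth $(1+\varepsilon)L\kappa$ satisfies the delay bound of Theorem 1. Superposition schemes, including SDMA, NOMA, OMA and RS with any beamformers and any queueing rule, are not isolating below bandwidth $\sum_jc_j/(Lg_jP)$.*

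*Proof.* With the isotropic input, every class-$j$ user sees a Gaussian channel of capacity $c_j$. So Propositions 1 and 2 hold.

The output of any class-$j$ user is a unit-norm projection of the vector channel $\sqrt{Lg_j}\,\mathbf x+\mathbf z$, where $\mathbf z\sim\mathcal{CN}(0,\mathbf I_L)$. This channel has capacity $Lc_j$. Using it as the reference receiver in Proposition 3(a) gives Proposition 4 with capacity $Lc_j$ and load $\rho_j^+/L$. Multiplying the bandwidth of NMQ by $L$ gives (6) with the same capacity and load. This proves the first claim.

A beam of power $\pi$ reaches class $j$ with power at most $Lg_j\pi$. Superposition schemes are therefore separable with $s_j=1/(Lg_jP)$. The proof of Theorem 2(b) applies unchanged. ∎

For fixed $L$ and classes an octave apart, the first bandwidth stays below $2(1+\varepsilon)L$. At low SNR, the second grows like $G/L$.

## VIII. Conclusion and Future Work

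Without channel knowledge at the transmitter, isolating $G$ classes of users costs a factor $G$ in bandwidth when files are sent one at a time, and exactly $\kappa$ when they may be coded together. The conflict between fairness and merging that motivates DSMQ therefore comes largely from the transmission scheme. Once weak users spend their waiting time learning the popular files, they can share almost all of the airtime of strong users.

Several questions remain. The delay constant in Theorem 1 is large, and we have not optimised it or its dependence on $\varepsilon$. NMQ needs the traffic statistics, and its random codes need joint decoding of many files, so a practical version would be valuable. With channel knowledge at the transmitter, we have only an upper bound of $L\kappa$, for constant-norm channels. The exact price in that case is open.
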